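# Two Observations Remove the Non-Convexity of Sinkhorn Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the larger of the two worst-case errors over Sinkhorn uncertainty sets is a non-convex problem for deterministic detectors and a convex one for randomized tests. We determine the gap between them. With one observation, the largest possible gap is an explicit function of the randomized risk and of the ratio of radius to regularization. With two or more independent observations, the gap is zero, and a single cosine feature derandomizes every test. This yields an efficient polynomial-time approximation scheme for the non-convex problem over all measurable detectors, in any dimension, for bounded ratio and any fixed number of observations greater than one. For one observation, the same running time would solve a gap version of densest subgraph in quasi-polynomial time. In this sense, testing with two observations is computationally easier than testing with one.

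## I. Introduction

Statistical tests are often designed from a few training samples, so the distributions they will face are uncertain. Robust testing assigns a set of distributions to each hypothesis and minimizes the worst-case error. The subject began with Huber [1] and has been developed for relative entropy balls [2], [3], Wasserstein balls [4], [5], and Sinkhorn balls [6], [7].

Wang, Gao and Xie [7] minimize the larger of the two worst-case errors over Sinkhorn balls, using one observation and a deterministic detector. They handle the resulting non-convexity by mixed-integer programming and by a conditional value-at-risk (CVaR) relaxation. The problem becomes convex if the test may toss coins. Coins are known to help: minimax rules for relative entropy balls are randomized [2], [3], and similar effects occur elsewhere in robust optimization [8]. Thresholding a randomized test at $1/2$ loses at most a factor of two. For several observations, [6] aggregates a one-observation detector, while the minimax theory for divergence balls is asymptotic (see the discussion in [9]).

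We ask *how much the non-convex problem loses against its randomized version, and whether the loss survives a second observation*. To our knowledge, neither question has been studied. Our contributions are as follows.

1. For one observation, we find the exact worst-case loss at every radius and every risk level (Section III-A).
2. For two or more observations, we show that there is no loss, using an explicit detector (Section III-B). This is false for Wasserstein balls.
3. We give an algorithm that finds a nearly minimax deterministic detector for $m\ge2$ observations (Section IV-A), and a reduction showing why it should not extend to $m=1$ (Section IV-B).

The first result uses classical purification [10]. The second adapts the two-source extractor of Chor and Goldreich [11], and is related to the density of graphs among graphons in cut norm [12]. The algorithm combines exhaustive sampling [13] with online gradient descent [14]. Proofs are in the Appendix.

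*Notations.* Logarithms are natural. We write $P[f]=\int f\,dP$, and $P^m$ for the $m$-fold product of $P$. Relative entropy is $D$, its Bernoulli version is $\mathrm{kl}$, and total variation distance is $\mathrm{TV}$. The projection onto $[0,1]$ is $\mathrm{clip}$. The first coordinate of $z$ is $\xi(z)$.

## II. Problem Setup

Let $\Omega=\mathbb R^d$. For $k=1,2$, let $\widehat P_k$ be the empirical distribution of training points $x_1^k,\dots,x_n^k$. Under hypothesis $H_k$, we observe $m$ i.i.d. points from an unknown $P\in\mathcal P_k$.

A *test* is a measurable $\phi:\Omega^m\to[0,1]$, the probability of accepting $H_2$. With $\ell_1(\phi)=\phi$ and $\ell_2(\phi)=1-\phi$, its risk is
$$\mathcal R(\phi)=\max_{k=1,2}\ \sup_{P\in\mathcal P_k}P^m[\ell_k(\phi)].$$
A *detector* is a measurable $T:\Omega^m\to\mathbb R$, identified with the test $\mathbf 1\{T<0\}$. We compare
$$\vartheta_m=\inf_{\text{detectors }T}\mathcal R(T),\qquad v_m=\inf_{\text{tests }\phi}\mathcal R(\phi).$$
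The value $\vartheta_1$ is that of Problem (1) in [7]. The problem defining $v_m$ is convex, and $v_m\le\min\{\vartheta_m,1/2\}$.

**Assumption 1 (Sinkhorn Uncertainty Sets).** The set $\mathcal P_k$ consists of the distributions that admit a coupling $\gamma$ with $\widehat P_k$ satisfying
$$\mathbb E_{(x,z)\sim\gamma}\left[\tfrac12\|x-z\|^2+\varepsilon_k\log\frac{d\gamma(x,z)}{d\widehat P_k(x)\,dz}\right]\le\rho_k .$$
Here $\varepsilon_k>0$, and the adjusted radius $\bar\rho_k=\rho_k+\frac{d\varepsilon_k}{2}\log(2\pi\varepsilon_k)$ is non-negative. ♣

As in [7], we treat $\bar\rho_k$ as the input parameter. Set
$$r_k=\bar\rho_k/\varepsilon_k,\qquad r=\max_k r_k,\qquad \varepsilon=\min_k\varepsilon_k,$$
$$Q_i^k=\mathcal N(x_i^k,\varepsilon_kI),\qquad \bar Q_k=\frac1n\sum_iQ_i^k,\qquad \mu=\frac{\bar Q_1+\bar Q_2}{2}.$$
Conditioning the coupling on the training point gives the known representation [6]
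$$\mathcal P_k=\Big\{\frac1n\sum_iP_i:\ \frac1n\sum_iD(P_i\|Q_i^k)\le r_k\Big\}.\tag{1}$$
By convexity, every $P\in\mathcal P_k$ satisfies $D(P\|\bar Q_k)\le r$.

## III. The Price of Determinism

### A. One Observation

For $0<v\le1/2$, define
$$\Psi(r,v)=2v\cdot\max\big\{p\in[\tfrac12,1]:\ 2v\,\mathrm{kl}(p\|\tfrac12)\le r\big\}.$$

**Theorem 1 (Exact Price).** Every instance satisfies
$$v_1\le\vartheta_1\le\Psi(r,v_1).$$
Conversely, for every dimension $d$, every $r\ge0$ and every rational $v\in(0,1/2]$, there is a sequence of instances with $r_1=r_2=r$ along which $v_1\to v$ and $\vartheta_1\to\Psi(r,v)$. ♦

Thus the factor of two is sharp exactly when $r\ge2v\log2$. Pinsker's inequality gives $\Psi(r,v)\le v+\sqrt{rv}$, and the term $\sqrt{rv}$ is asymptotically exact as $r/v\to0$. The theorem covers the whole range between the regimes $\bar\rho/\varepsilon\to0$ and $\bar\rho/\varepsilon\to\infty$ considered in [7].

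**Remark 1 (Comparison with Convex Relaxations).** Suppose $T$ satisfies the CVaR constraints of [7] at level $s$, with thresholds $\beta_1,\beta_2<0$. Then the two errors of the test $\mathrm{clip}\big((|\beta_1|-T)/(|\beta_1|+|\beta_2|)\big)$ sum to at most $s$. On the extremal instances of Theorem 1, the two errors of every test sum to at least $2v$. So neither CVaR nor its hinge special case certifies less than $2v$ there. For $v=0.1$ and $r=0.01$, their certificate is at least $0.2$, whereas $\Psi\approx0.131$. □

### B. Two or More Observations

For a test $\phi$ of $m\ge2$ observations and a frequency $N>0$, define the detector
$$T_N(z_1,\dots,z_m)=\cos\big(\pi\phi(z_1,\dots,z_m)\big)-\cos\big(N\xi(z_1)\xi(z_2)\big).\tag{2}$$
If the angle $N\xi(z_1)\xi(z_2)$ were uniform and independent of the data, then $T_N<0$ would have conditional probability $\phi$. The angle is in fact a function of the data, whose distribution the adversary chooses after seeing $T_N$. The next theorem shows that the adversary gains almost nothing from this.

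Call a test an *$M$-cell test* if $\Omega$ has a measurable partition into at most $M$ cells such that the test is constant on each product of cells.

**Theorem 2 (No Price).** For every $m\ge2$,
$$\vartheta_m=v_m .$$
More precisely, for every test $\phi$,
$$\Delta_N:=\max_{k=1,2}\ \sup_{P_1,\dots,P_m\in\mathcal P_k}\Big|(P_1\otimes\dots\otimes P_m)\big[\mathbf 1\{T_N<0\}-\phi\big]\Big|\longrightarrow0$$
as $N\to\infty$. If $\phi$ is uniformly within $\eta$ of an $M$-cell test and $\varepsilon N>1$, then
$$\Delta_N\le2\eta+\frac{8(r+1)}{\log(\varepsilon N)}+\frac{2M}{(\varepsilon N)^{1/4}}.\tag{3}$$
♦

Both independence and entropic regularization matter. Two coordinates of one observation do not suffice, since Theorem 1 is sharp in every dimension. For Wasserstein balls with $\widehat P_1=\widehat P_2=\delta_0$, both sets contain $\delta_0$. Every detector then has risk $1$ for every $m$, while a fair coin has risk $1/2$.

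The convergence in (3) is slow, and some slowness is unavoidable.

**Proposition 1 (Fine Resolution Is Necessary).** Let $\widehat P_1=\widehat P_2=\delta_0$, $\varepsilon_1=\varepsilon_2$ and $r_1=r_2=r>0$, so that $v_m=1/2$. If $\mathbf 1\{T<0\}$ is an $M$-cell test and $\log M\ge r$, then
$$\mathcal R(T)\ge\frac12+\Big(\frac{r}{4\log M}\Big)^m .$$
♦

## IV. Optimization Methodology

### A. An Approximation Scheme for $m\ge2$

Theorem 2 makes the outer minimization convex. The inner problem is still an infinite-dimensional maximization of a polynomial in $P$, which need not be concave. We solve it by guessing a few slices of the loss.

For an accuracy $\delta\in(0,1)$, set
$$\eta=\frac{\delta}{16},\qquad \tau=\frac{m(1+r)}{\eta},\qquad \zeta=\frac{\eta^2}{m^2},\qquad \sigma=\frac{\zeta}{3\tau},$$
$$S=\Big\lceil\frac{2\tau^2}{\sigma^2}\Big(\tau+\log\frac4\sigma\Big)\Big\rceil,\qquad \pi_0=\frac{\sigma}{8\tau}e^{-2mSr}.$$
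None of these depends on $n$ or $d$. For $f:\Omega\to[0,\tau]$, define the tilted distributions and their entropy cost by
$$dG_i^k(f)=\frac{e^f\,dQ_i^k}{Q_i^k[e^f]},\qquad G_k(f)=\frac1n\sum_iG_i^k(f),\qquad K_k(f)=\frac1n\sum_iD\big(G_i^k(f)\|Q_i^k\big).$$

**Proposition 2 (Worst Cases from Random Slices).** Let $\ell:\Omega^m\to[0,1]$ be symmetric and measurable. Independently draw $t$ uniformly from $[0,\tau]$ and $w_1,\dots,w_S$ from $\bar Q_k^{m-1}$. Put
$$f(z)=\frac tS\sum_{s=1}^S\ell(z,w_s).\tag{4}$$
With probability at least $\pi_0$,
$$K_k(f)\le r_k+\zeta\qquad\text{and}\qquad G_k(f)^m[\ell]\ge\sup_{P\in\mathcal P_k}P^m[\ell]-2\eta .$$
♦

These tilts serve as approximate subgradients. Let $\Lambda=(2e^\tau)^m$, $J=\lceil\Lambda^2/\eta^2\rceil$ and $\alpha=\eta/\Lambda^2$.

**Algorithm 1 (Near-Minimax Detector).** Start from $\phi_1\equiv1/2$. For $j=1,\dots,J$:

1. For each $k$, draw $\lceil\pi_0^{-1}\log(12J)\rceil$ candidates (4) with $\ell=\ell_k(\phi_j)$.
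2. For each candidate, use Monte Carlo to estimate $K_k(f)$ within $\zeta$ and the value $G_k(f)^m[\ell]$ within $\eta$. Also compute estimates $\widehat Z_i\ge1$ of $Q_i^k[e^f]$ within $\eta/m$.
3. Among candidates with estimated cost at most $r_k+2\zeta$, select the one, $(k_j,f_j)$, with the largest estimated value $\widehat v_j$. Report failure if there is none.
4. Set
$$p_j=\frac1n\sum_i\frac{e^{f_j}}{\widehat Z_i}\frac{dQ_i^{k_j}}{d\mu},\qquad g_j=(-1)^{k_j+1}p_j^{\otimes m},\qquad \phi_{j+1}=\mathrm{clip}(\phi_j-\alpha g_j).$$

Return $\widehat v=\frac1J\sum_j\widehat v_j$ and the detector (2) built from $\bar\phi=\frac1J\sum_{j=1}^J\phi_j$, with
$$M=(1+Jm)^J,\qquad \varepsilon N=\max\{e^{16(r+1)/\eta},(4M/\eta)^4\}.$$

**Theorem 3 (Approximation Scheme).** Let $m\ge2$. With probability at least $2/3$, Algorithm 1 returns a deterministic detector and a number satisfying
$$\mathcal R(T_N)\le\vartheta_m+\delta,\qquad|\widehat v-\vartheta_m|\le\delta .$$
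It uses $2^{\mathrm{poly}(m,r,1/\delta)}\,n^2d\log(2n)$ operations. Evaluating the detector takes $2^{\mathrm{poly}(m,r,1/\delta)}\,nd$ operations. ♦

The guarantee is against all measurable detectors and the full uncertainty sets. Randomness is used only in training. Appendix B specifies the operations and the precision required.

### B. Hardness for $m=1$

For a fixed rational $\kappa\in(0,1)$, the promise problem $\mathrm{DenseHalf}(\kappa)$ is defined as follows. The input is a simple graph $(V,\mathcal E)$ with $|V|$ even and maximum degree at most $3|\mathcal E|/|V|$, together with a multiple $c\in[0,1]$ of $1/|\mathcal E|$. Let $e(U)$ be the fraction of edges inside $U$. One must distinguish two cases.

- **Yes:** some $U$ with $|U|=|V|/2$ has $e(U)\ge c$.
- **No:** every such $U$ has $e(U)\le c-\kappa$.

**Theorem 4 (Reduction for One Observation).** There is $c_\kappa>0$ such that $\mathrm{DenseHalf}(\kappa)$ reduces in polynomial time to approximating $\vartheta_1$ within $c_\kappa/\log n$, on instances with $\varepsilon_1=\varepsilon_2=1$ and $r\le1$. ♦

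**Remark 2 (Separation).** At this accuracy, Theorem 3 computes $\vartheta_2$ in quasi-polynomial time. Rashkovits [15, Theorem 2 and Section 3.7] shows that a constant multiplicative gap for the densest half is NP-hard on graphs with degrees 12 and 13, conditional on intermediate results in a 2026 OpenAI preprint. Some half of such a graph contains at least a fifth of its edges, so the gap is also additive. Granting that hardness, Theorem 3 cannot extend to $m=1$ unless NP has randomized quasi-polynomial algorithms. Theorem 4 itself does not depend on [15]. □

## V. Concluding Remarks

The gap between deterministic and randomized Sinkhorn testing is confined to a single observation, where its worst case is given exactly by $\Psi$. Two questions remain. First, the constants in Algorithm 1 are far too large for practical use, and we do not know whether polynomial dependence on $r$ and $1/\delta$ is possible for $m=2$. Second, the price of determinism is open when each observation's distribution may depend on the earlier observations.

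## References

[1] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[2] B. C. Levy, "Robust hypothesis testing with a relative entropy tolerance," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] G. Gül and A. M. Zoubir, "Minimax robust hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] R. Gao, L. Xie, Y. Xie, and H. Xu, "Robust hypothesis testing using Wasserstein uncertainty sets," *NeurIPS*, 2018.

[5] L. Xie, R. Gao, and Y. Xie, "Robust hypothesis testing with Wasserstein uncertainty sets," arXiv:2105.14348, 2021.

[6] J. Wang and Y. Xie, "A data-driven approach to robust hypothesis testing using Sinkhorn uncertainty sets," *ISIT*, 2022, arXiv:2202.04258.

[7] J. Wang, R. Gao, and Y. Xie, "Non-convex robust hypothesis testing using Sinkhorn uncertainty sets," *ISIT*, 2024, arXiv:2403.14822.

[8] E. Delage, D. Kuhn, and W. Wiesemann, "'Dice'-sion-making under uncertainty: When can a random decision reduce risk?" *Management Science*, vol. 65, 2019.

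[9] G. Gül, "From asymptotic to finite-sample minimax robust hypothesis testing," arXiv:2602.19803, 2026.

[10] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, 1951.

[11] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[12] L. Lovász and B. Szegedy, "Limits of dense graph sequences," *J. Combin. Theory Ser. B*, vol. 96, 2006.

[13] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. System Sci.*, vol. 58, 1999.

[14] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[15] S. Rashkovits, "Constant-factor hardness for densest k-subgraph from a weighted cut gap," arXiv:2612.14509, 2026.

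## Appendix A. Proofs of Technical Results

We use two standard inequalities. For bounded $f$, the Gibbs variational principle states that
$$P[f]\le D(P\|Q)+\log Q[e^f],\tag{5}$$
with equality exactly when $dP\propto e^f\,dQ$. For an event $A$, data processing gives
$$P(A)\log\frac1{Q(A)}\le D(P\|Q)+\log2.\tag{6}$$

### Proof of Theorem 1

Apply (5) to Bernoulli distributions. Equality holds at $t=\log\frac p{1-p}$, or in the limit when $p\in\{1/2,1\}$. This gives
$$\Psi(r,v)=\inf_{t>0}\frac1t\Big(r+2v\log\frac{1+e^t}{2}\Big).\tag{7}$$

*Upper bound.* Fix $t>0$ and a test $\phi$. Put $A=(1+e^t)/2$, $s=2\log A$, and
$$h(u)=\mathrm{clip}\Big(\frac12+\frac{A\log A}{A-1}\Big(u-\frac12\Big)\Big).$$
The affine function inside the clip is the tangent at $u=1/2$ to $(e^{su}-1)/(e^t-1)$, which is convex and non-negative on $[0,1]$. Hence, for $u\in[0,1]$,
$$\log\big(1+(e^t-1)h(u)\big)\le su,\qquad 1-h(u)=h(1-u).\tag{8}$$

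For finitely many atomless probability measures and a measurable $[0,1]$-valued function, some indicator has the same integrals as that function [10]. Choose $E$ with $Q_i^k(E)=Q_i^k[h(\phi)]$ for all $i,k$, and accept $H_2$ on $E$.

Take $P=\frac1n\sum_iP_i\in\mathcal P_1$ as in (1). Let $\mathsf Q_i$ be the law of $(Z,B)$, where $Z\sim Q_i^1$ and $B$ is conditionally Bernoulli with mean $h(\phi(Z))$. Define $\mathsf P_i$ by changing the mean of $B$ to $P_i(E)$ while keeping the law of $Z$ given $B$. By data processing,
$$D(\mathsf P_i\|\mathsf Q_i)=\mathrm{kl}\big(P_i(E)\|Q_i^1(E)\big)\le D(P_i\|Q_i^1).$$
Let $\widetilde P_i$ be the law of $Z$ under $\mathsf P_i$, and let $b_i(z)=\mathsf P_i(B=1\mid Z=z)$. The chain rule yields
$$D(\widetilde P_i\|Q_i^1)+\widetilde P_i\big[\mathrm{kl}(b_i\|h(\phi))\big]\le D(P_i\|Q_i^1).\tag{9}$$
In particular, $\widetilde P=\frac1n\sum_i\widetilde P_i$ belongs to $\mathcal P_1$.

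By (5) and (8), $tb_i\le\mathrm{kl}(b_i\|h(\phi))+s\phi$ pointwise. Integrate against $\widetilde P_i$, use (9), and average over $i$:
$$tP(E)\le r+s\widetilde P[\phi]\le r+s\mathcal R(\phi).$$
The identity in (8) lets us repeat the argument for $\mathcal P_2$, $E^c$ and $1-\phi$. So $t\vartheta_1\le r+s\mathcal R(\phi)$. Taking infima over $\phi$ and $t$, and using (7), proves the bound.

*Sharpness.* Take $\varepsilon_1=\varepsilon_2=1$. Place a fraction $2v$ of each training sample at the origin. Place the remaining points at $-Le_1$ for $H_1$ and at $Le_1$ for $H_2$. Let $Q=\mathcal N(0,I)$.

Both $\bar Q_k$ dominate $2vQ$. Thus the two errors of any test sum to at least $2v$, and $v_1\ge v$. Now consider the test equal to $0$, $1/2$ or $1$ according as $\xi(z)<-L/2$, $|\xi(z)|\le L/2$ or $\xi(z)>L/2$. Apply (6) to the joint law of the index $i$ and the observation. It shows that $|\xi(z-x_i^k)|\ge L/2$ has probability $o(1)$ as $L\to\infty$, uniformly over the tuples in (1). This test therefore has risk at most $v+o(1)$, so $v_1\to v$.

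For any detector, one of the two error regions, say $F$, has $q=Q(F)\ge1/2$. Let $p=\Psi(r,v)/(2v)$. If $q\ge p$, the risk is already at least $2vp$. Otherwise, reweight the components at the origin so that they give $F$ probability $p$. This costs
$$2v\,\mathrm{kl}(p\|q)\le2v\,\mathrm{kl}(p\|\tfrac12)\le r.$$
So $\vartheta_1\ge\Psi(r,v)$. By (7), $\Psi(r,\cdot)$ extends to a concave, hence continuous, function on $(0,\infty)$. The upper bound now gives convergence. ∎

Theorem 2 needs two lemmas. The first is a continuous form of Lindsey's lemma, which underlies the extractor in [11].

**Lemma 1.** Let $I$ be an arc of length $2\pi u$ in $\mathbb R/2\pi\mathbb Z$, and let $f,g\in L^1(\mathbb R)\cap L^2(\mathbb R)$. Then
$$\Big|\iint\big(\mathbf 1_I(Nxy)-u\big)f(x)g(y)\,dx\,dy\Big|\le\frac{5\|f\|_2\|g\|_2}{\sqrt N}.$$

*Proof.* For an integer $\nu\ne0$, Plancherel's theorem and Cauchy–Schwarz give
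$$\Big|\iint e^{\mathrm i\nu Nxy}f(x)g(y)\,dx\,dy\Big|\le\sqrt{\frac{2\pi}{|\nu|N}}\,\|f\|_2\|g\|_2 .$$
The $\nu$-th Fourier coefficient of $\mathbf 1_I$ has modulus at most $1/(\pi|\nu|)$. The symmetric partial sums are uniformly bounded and converge away from the endpoints of $I$. The pairs $(x,y)$ mapped to an endpoint form a null set, so we may integrate term by term. Finally, $\frac{2\sqrt{2\pi}}{\pi}\sum_{\nu\ge1}\nu^{-3/2}<5$. ∎

**Lemma 2.** For every test $\phi$ and $\eta>0$, there is a cell test $\phi'$ such that $\{|\phi-\phi'|>\eta\}$ has probability at most $\eta$ under every product of $m$ members of $\mathcal P_k$, for $k=1,2$.

*Proof.* Cell tests are dense among tests in $L^1(\mu^m)$. So the event can be given arbitrarily small probability under both $\bar Q_k^m$. Each product in question has relative entropy at most $mr$ from $\bar Q_k^m$, and (6) applies. ∎

### Proof of Theorem 2

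We have $T_N<0$ exactly when $N\xi(z_1)\xi(z_2)$ lies in the arc $(-\pi\phi,\pi\phi)$ modulo $2\pi$. This event is increasing in $\phi$.

First let $\phi$ be an $M$-cell test with cells $C_a$, and put $B=(\varepsilon N)^{1/4}$. For $j=1,2$, let $U_j=\{dP_j/d\bar Q_k>B\}$. Since $x\log x\ge-1$, we have $P_j(U_j)\log B\le r+1$. Discarding the observations with $z_1\in U_1$ or $z_2\in U_2$ therefore changes the integral by at most $8(r+1)/\log(\varepsilon N)$.

Let $f_{j,a}$ be the Lebesgue density of the image under $\xi$ of $P_j$ restricted to $C_a\setminus U_j$. Then $f_{j,a}\le B':=B/\sqrt{2\pi\varepsilon}$ and $\sum_a\int f_{j,a}\le1$. By Cauchy–Schwarz,
$$\sum_a\|f_{j,a}\|_2\le\sqrt{MB'}.$$
Fix $z_3,\dots,z_m$. The arc is constant on each $C_a\times C_b$. Summing Lemma 1 over $a,b$ bounds the remaining integral by
$$5MB'/\sqrt N\le2M(\varepsilon N)^{-1/4}.$$
This proves (3) for $\eta=0$.

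If $\phi$ is uniformly within $\eta$ of an $M$-cell test $\phi'$, it lies between the $M$-cell tests $\mathrm{clip}(\phi'\pm\eta)$. Both are within $2\eta$ of $\phi$, so monotonicity gives (3).

For arbitrary $\phi$, Lemma 2 provides the same sandwich outside an event of probability at most $\eta$. Hence $\limsup_N\Delta_N\le4\eta$ for every $\eta>0$. It follows that $\mathcal R(T_N)\to\mathcal R(\phi)$, and so $\vartheta_m=v_m$. ∎

### Proof of Proposition 1

Let $Q=\mathcal N(0,\varepsilon I)$ and choose a cell $C$ with $Q(C)\ge1/M$. By convexity of relative entropy, $P_\theta=(1-\theta)Q+\theta Q(\cdot\mid C)$ belongs to both uncertainty sets for $0\le\theta\le a:=r/\log M$.

The function $F(\theta)=P_\theta^m(T<0)-1/2$ is a polynomial of degree at most $m$. It satisfies $|F(1)|=1/2$, and $|F|\le\mathcal R(T)-1/2$ on $[0,a]$. Chebyshev's extremal inequality gives
$$|F(1)|\le\tfrac12(4/a)^m\max_{[0,a]}|F|,$$
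which proves the claim. ∎

### Proof of Proposition 2

We drop the index $k$ from $Q$, $G$ and $K$.

*Step 1: some bounded tilt is nearly worst-case.* For a tuple $\mathbf P=(P_i)$ with mixture $P$, write $K(\mathbf P)=\frac1n\sum_iD(P_i\|Q_i)$. Consider
$$\max\Big\{P^m[\ell]-\frac m\tau K(\mathbf P):\ K(\mathbf P)\le r_k\Big\}.\tag{10}$$
The entropy bound makes the densities $dP_i/dQ_i$ uniformly integrable. By the Dunford–Pettis theorem, a maximizing sequence has a subsequence converging weakly in $L^1$. The function $K$ is weakly lower semicontinuous. Along the subsequence, $P^m[\ell]$ converges to its value at the limit when $\ell$ is a cell test, and hence in general by Lemma 2. So a maximizer $\mathbf P^*$ exists. Since $mr_k/\tau\le\eta$,
$$(P^*)^m[\ell]\ge\sup_{P\in\mathcal P_k}P^m[\ell]-\eta.\tag{11}$$

Let $u(z)=\int\ell(z,w)\,d(P^*)^{m-1}(w)$. Move from $\mathbf P^*$ towards any feasible tuple in (10). Symmetry of $\ell$ and convexity of $K$ show, to first order, that $\mathbf P^*$ also maximizes $\tau P[u]-K(\mathbf P)$ over the feasible set.

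We claim that $P_i^*=G_i(t^*u)$ for some $t^*\in[0,\tau]$. If $r_k=0$, take $t^*=0$. Otherwise, let $t^*>0$ be the largest $t\le\tau$ with $K(tu)\le r_k$. If $t^*=\tau$, the claim follows from (5). If $t^*<\tau$, then $K(t^*u)=r_k$ by continuity, and
$$\tau P[u]-K=\frac{\tau}{t^*}\big(t^*P[u]-K\big)+\Big(\frac\tau{t^*}-1\Big)K .$$
The tilt by $t^*u$ maximizes both terms on the feasible set, and is the only maximizer of the first. This proves the claim. Put $f^*=t^*u$.

*Step 2: the slices find this tilt.* Let
$$\mathcal B=\Big\{z:\ \Big|\frac1S\sum_s\ell(z,w_s)-u(z)\Big|>\frac{\sigma}{2\tau}\Big\}.$$
Suppose first that the $w_s$ were drawn from $(P^*)^{m-1}$. Hoeffding's inequality would give
$$\mathbb E\,\bar Q(\mathcal B)\le2e^{-S\sigma^2/(2\tau^2)}\le\tfrac12\sigma e^{-\tau}.$$
The event $\bar Q(\mathcal B)\le\sigma e^{-\tau}$ would then have probability at least $1/2$. This law of $(w_s)$ has relative entropy at most $mSr$ from the actual one. By (6), the event has actual probability at least $e^{-2mSr}/4$.

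Independently, $|t-t^*|\le\sigma/2$ with probability at least $\sigma/(2\tau)$. So both events hold with probability at least $\pi_0$. When they do, $|f-f^*|\le\sigma$ outside $\mathcal B$.

*Step 3: stability.* Since $Q_i[e^{f^*}]\ge1$,
$$d_i:=\mathrm{TV}\big(G_i(f),P_i^*\big)\le\frac{Q_i[|e^f-e^{f^*}|]}{Q_i[e^{f^*}]}\le2\sigma+e^\tau Q_i(\mathcal B).$$
The average of the $d_i$ is thus at most $3\sigma$. Hence $\mathrm{TV}(G(f)^m,(P^*)^m)\le3m\sigma\le\eta$, and (11) gives the value bound.

By (5), $\log Q_i[e^f]\ge P_i^*[f]-D(P_i^*\|Q_i)$. Therefore
$$D(G_i(f)\|Q_i)=G_i(f)[f]-\log Q_i[e^f]\le D(P_i^*\|Q_i)+\tau d_i .$$
Averaging gives $K(f)\le r_k+3\tau\sigma=r_k+\zeta$. ∎

### Proof of Theorem 3

Every $\phi_j$ is symmetric. Except with probability $1/6$, every round therefore contains, for both $k$, a candidate satisfying the conclusion of Proposition 2. Choose the Monte Carlo sample sizes so that all estimates are accurate except with probability $1/6$. We work on the intersection of these two events.

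*One round.* The good candidates pass the cost check, so $\widehat v_j\ge\mathcal R(\phi_j)-3\eta$. Write $k=k_j$, $G=G_k(f_j)$ and $K=K_k(f_j)$. Then
$$K\le r_k+3\zeta,\qquad G^m[\ell_k(\phi_j)]\ge\mathcal R(\phi_j)-4\eta .$$
If $K\le r_k$, put $P=G$. Otherwise, put $P=\frac{r_k}KG+(1-\frac{r_k}K)\bar Q_k$. By convexity, $P\in\mathcal P_k$. In the second case, Pinsker's inequality gives
$$\mathrm{TV}(P,G)\le\Big(1-\frac{r_k}K\Big)\sqrt{\frac K2}\le\sqrt{\frac{3\zeta}2}\le\frac{2\eta}m .$$
Thus $\mathrm{TV}(P^m,G^m)\le2\eta$, and
$$P^m[\ell_k(\phi_j)]\ge\mathcal R(\phi_j)-6\eta,\qquad|\widehat v_j-\mathcal R(\phi_j)|\le3\eta.\tag{12}$$

The function $p_j$ is within a factor $1\pm\eta/m$ of $dG/d\mu$. So $p_j^{\otimes m}$ is within $(e^\eta-1)+4\eta\le6\eta$ of $dP^m/d\mu^m$ in $L^1(\mu^m)$. For every test $\phi$, it follows that
$$\mathcal R(\phi_j)-\mathcal R(\phi)\le\langle g_j,\phi_j-\phi\rangle+12\eta,\tag{13}$$
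where the inner product is that of $L^2(\mu^m)$.

*All rounds.* We have $0\le p_j\le2e^\tau$, so $|g_j|\le\Lambda$. Clipping does not increase the distance to $\phi$, whence
$$\|\phi_{j+1}-\phi\|^2\le\|\phi_j-\phi\|^2-2\alpha\langle g_j,\phi_j-\phi\rangle+\alpha^2\Lambda^2 .$$
Telescoping bounds the average inner product in (13) by $1/(2\alpha J)+\alpha\Lambda^2/2\le\eta$. By convexity of $\mathcal R$,
$$v_m\le\mathcal R(\bar\phi)\le\frac1J\sum_j\mathcal R(\phi_j)\le v_m+13\eta .$$
Together with (12) and Theorem 2, this gives $|\widehat v-\vartheta_m|\le\delta$.

*Derandomization.* The test $\bar\phi$ depends on each observation only through
$$F(z)=(p_1(z),\dots,p_J(z))\in[0,2e^\tau]^J.$$
Round each coordinate down to a multiple of $\Lambda/(Jm)$. This leaves at most $M=(1+Jm)^J$ cells. It changes each $g_j$ by at most $\Lambda^2/J$, and hence each $\phi_j$ by at most $\alpha\Lambda^2=\eta$. With the chosen $N$, (3) gives $\Delta_N\le3\eta$. Thus
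$$\mathcal R(T_N)\le v_m+16\eta=\vartheta_m+\delta.$$
The operation count is in Appendix B. ∎

### Proof of Theorem 4

*Construction.* Put $\theta=\kappa/72$, $\beta_0=1-c$ and $\beta_1=\beta_0+\kappa/2$. Let $\Phi$ be the standard normal distribution function. Choose an integer $L=O_\kappa(\sqrt{\log|V|})$ such that, with $b=1/L^2$,
$$b\le\frac\kappa3,\qquad(|V|+|\mathcal E|+2)e^{-\theta^2L^2/2}\le\theta b,\qquad\Phi\big(\Phi^{-1}(\theta)-L\big)\ge e^{-(1+\theta)L^2/2}.\tag{14}$$
Let $a=b/(2\beta_0+\kappa/3)$. Then $b/3\le a\le1$, and
$$\tfrac13a\beta_1+\tfrac23a\beta_0=\frac b2,\qquad b\Big(\frac12+\frac\kappa9\Big)\le a\beta_1\le\frac{3b}2.\tag{15}$$

Work in the space with orthonormal basis $e_0$ and $(e_u)_{u\in V}$.

- $\widehat P_1$ spreads mass $a$ evenly over the points $L(e_u+e_w)$, $uw\in\mathcal E$, and puts the rest at $2Le_0$.
- $\widehat P_2$ spreads mass $b$ evenly over the points $Le_u$, $u\in V$, and puts the rest at $-2Le_0$.

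Repeating points realizes these masses with $|V|\le n\le\mathrm{poly}(|V|)$. An edge point is at distance $L$ from its two endpoints. Every other pair from opposite samples is at distance at least $\sqrt3L$. Set $r_2=0$ and $r_1=(1+\theta)a\beta_1L^2/2\le1$. Write $Q_x=\mathcal N(x,I)$.

*No case.* Let $E=\{T<0\}$, and suppose the type-II error is at most $b(1/2+\kappa/9)$. Then $U=\{u:Q_{Le_u}(E)<\theta\}$ satisfies
$$\frac{|U|}{|V|}\le\frac{1/2+\kappa/9}{1-\theta}\le\frac12+\frac\kappa6 .$$
The degree bound gives $e(U)\le c-\kappa/2$. So a fraction $\beta\ge\beta_1$ of the edges have an endpoint outside $U$.

For each such edge point $x$, the Neyman–Pearson lemma and (14) give $Q_x(E)\ge e^{-(1+\theta)L^2/2}$. Replace its component by
$$\frac{\beta_1}\beta\,Q_x(\cdot\mid E)+\Big(1-\frac{\beta_1}\beta\Big)Q_x .$$
By convexity, the total entropy cost is at most $r_1$. The type-I error is at least $a\beta_1$. By (15), we conclude that $\vartheta_1\ge b(1/2+\kappa/9)$.

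*Yes case.* Let $U$ be the dense half. Let $X$ be the support of $\widehat P_1$, and let $Y=\{-2Le_0\}\cup\{Le_u:u\notin U\}$. Accept $H_2$ on
$$E=\bigcup_{y\in Y}\bigcap_{x\in X}\big\{z:\ \langle z-y,x-y\rangle\le\theta\|x-y\|^2\big\}.$$
For $y\in Y$, a union bound and (14) give $Q_y(E^c)\le\theta b$. So the type-II error is at most $b/2+\theta b$.

Fix $x\in X$ and let $D_x=\mathrm{dist}(x,Y)$. If $z\in E$, then $\langle z-x,y-x\rangle\ge(1-\theta)\|x-y\|^2$ for some $y\in Y$. Hence
$$Q_x(E)\le|Y|e^{-(1-\theta)^2D_x^2/2}\le\theta e^{-(1-2\theta)D_x^2/2}.$$
Take $t=3(1-2\theta)L^2/2\ge1/b$. Then $\log(1+e^tQ_x(E))$ is at most $\theta$ when $D_x\ge\sqrt3L$, and at most $2t/3+\theta$ when $D_x=L$. Points of the second kind have mass at most $a\beta_0$. Applying (5) to $t\mathbf 1_E$ in each component, and then (15), bounds the type-I error by
$$\frac{r_1}t+\frac23a\beta_0+\theta b\le\frac{1+6\theta}3a\beta_1+\frac23a\beta_0+\theta b\le\frac b2+4\theta b .$$
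So $\vartheta_1\le b(1/2+\kappa/18)$. The two cases differ by $b\kappa/18=\Omega_\kappa(1/\log n)$. ∎

## Appendix B. Implementation Details

An operation is an arithmetic operation, a comparison, an evaluation of an elementary function, or a uniform or Gaussian draw. Below, $C$ denotes any quantity bounded by $2^{\mathrm{poly}(m,r,1/\delta)}$.

- **Evaluation.** The test $\phi_j$ is computed from the first $j-1$ coordinates of $F$ at its arguments. The coordinate $p_j(z)$ needs $S$ values $\phi_j(z,w_s)$ and the $2n$ Gaussian densities at $z$. Store the required coordinates of $F$ for the selected slices. The coordinates of $F(z)$ can then be computed in order with $Cnd$ operations.

- **Estimation.** There are $C$ candidates in total. For each, write $Z_i=Q_i^k[e^f]\in[1,e^\tau]$. Then
$$K_k(f)=\frac1n\sum_i\Big(\frac{Q_i^k[fe^f]}{Z_i}-\log Z_i\Big),\qquad G_k(f)^m[\ell]=\mathbb E\Big[\ell(z_1,\dots,z_m)\prod_{l=1}^m\frac{e^{f(z_l)}}{Z_{i_l}}\Big],$$
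where the pairs $(i_l,z_l)$ are independent, $i_l$ is uniform, and $z_l\sim Q_{i_l}^k$. All integrands, and all sensitivities to the $Z_i$, are bounded by $C$. By Hoeffding's inequality, $C\log(2n)$ samples for each of the $2n+1$ means suffice. The total is $Cn^2d\log(2n)$ operations.

- **Precision.** The weights $dQ_i^k/d\mu\in[0,2n]$ are rescaled softmax functions of squared distances. Each of the $J$ stages of the recursion amplifies errors by a factor at most $C$, and $\log(\varepsilon N)\le C$. Selection depends only on estimates that tolerate error. Hence a number of bits polynomial in $C$ and the input length suffices. The bit complexity, used in Remark 2, is therefore $2^{\mathrm{poly}(m,r,1/\delta)}$ times a polynomial in the input length.
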